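\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Batch sojourn time in multi-server polling systems on a circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a polling system on a circle with a fixed number of servers, who travel in one direction at a common speed and may overtake each other. Batches arrive according to a Poisson process, and their customers have independent uniform locations. Batch sizes and service times have a finite moment of some order above two. We give a closed form expression for the mean batch sojourn time whose additive error is bounded uniformly in the load. For non-arithmetic service times the error tends to zero in heavy traffic, although the mean itself diverges. For one server the expression is exact, and it is the formula of Engels, Adan, Boxma and Resing.
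\end{abstract}

\section{Introduction}
In a polling system, servers move along a number of queues and serve the customers they find there. When the queues are numerous, it is convenient to replace them by a continuum of locations on a circle \cite{CG,KS}. An example is milk-run order picking. An order is a batch of requests scattered along a closed route, and it is complete once its last item has been picked. The time this takes is the batch sojourn time $S^B$. This paper concerns routes that are shared by several pickers.

For one server, $\E[S^B]$ is well understood. Van der Gaast et al.\ \cite{GAK} treat finitely many queues. Engels, Adan, Boxma and Resing \cite{EABR} find a closed form on the circle for uniform locations. In \cite{EABR2} they allow a general location density, for which they obtain an iterative algorithm and light- and heavy-traffic limits. They name the multi-server case as an open extension.

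Much less is known for several servers. Borst \cite{Borst} solves special models in which the servers are forced to move together. For servers that move independently, Borst and Van der Mei \cite{BM} develop waiting time approximations. Morris and Wang \cite{MW} observed that such servers tend to cluster. The cause is the instability behind bus bunching, described by Newell and Potts \cite{NP}: a server that falls behind finds more work and falls further behind.

We extend the closed form of \cite{EABR} to any fixed number $m$ of servers. Locations are uniform, and the batch size and the service time $B$ have a finite moment of order above two. Consider the single-server system with the same arrivals and the same travel speed, but with service times $B/m$. Let $W^B_{\mathrm{fast}}$ be the waiting time of the last customer of a batch in that system; its mean is explicit by \cite{EABR}. Theorem \ref{thm:main} states that in the $m$-server system
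\begin{equation}\label{eq:intro}
\E[S^B]=\E[W^B_{\mathrm{fast}}]+\E[B]-\E\big[\max(B^R_1,\dots,B^R_{m-1})\big]+\mathcal E ,
\end{equation}
where the $B^R_i$ are independent residual service times. The error $\mathcal E$ is zero for $m=1$. For every $m$ it is bounded uniformly in the load $\rho<1$, and if $B$ is non-arithmetic it tends to zero as $\rho\uparrow1$. In that case \eqref{eq:intro} identifies both the term of order $1/(1-\rho)$ and the constant term.

An exact formula at all loads is hardly to be expected, because unit batches and zero travel time give the $M/G/m$ queue. The constant term is accessible because, with a positive travel time, the system is nearly empty with probability only $o(1-\rho)$. To find it we need quantitative estimates of how rarely the servers are apart, and of how they are spaced when they are together. The final part of the argument is a perturbed version of the mean value analysis in \cite{EABR}.

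Section \ref{sec:model} contains the model and some basic estimates. Section \ref{sec:convoy} describes the relative positions of the servers. The mean amount of work is found in Section \ref{sec:work}, and the mean batch sojourn time in Section \ref{sec:batch}. Section \ref{sec:example} gives an example.

\section{Model description and preliminaries}\label{sec:model}
Batches arrive on a circle of circumference $1$ at the epochs of a Poisson process of rate $\lambda$. A batch has $K\ge1$ customers, with probabilities $p_k$ and generating function $\tilde K$. Locations are uniform, service times are copies of $B>0$, and all these variables are independent. Each of the $m$ servers moves clockwise at speed $1/\alpha$, where $\alpha>0$. It stops to serve every waiting customer it reaches, and it passes customers who are already in service. Distances are measured clockwise. The time from the arrival of a batch until all its customers have left is $S^B$.

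Let $Y$ be the total work of a batch, and put
\[
b=\E[B],\qquad \rho=\lambda\E[K]b/m<1,\qquad \delta=1-\rho .
\]
We assume throughout that
\begin{equation}\label{eq:mom}
\E[K^\gamma]+\E[B^\gamma]<\infty\quad\text{for some }\gamma\in(2,3].
\end{equation}
Then $\E[Y^\gamma]<\infty$. We fix $q\in(2,\gamma)$. The load is varied through $\lambda$ only. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $m,\alpha,\gamma,q$ and the laws of $K$ and $B$, but not on $\rho$.

Let $B^R,B_1^R,B_2^R,\dots$ be independent with density $\PP(B>t)/b$. Define
\[
M=\E\big[\max(B^R_1,\dots,B^R_{m-1})\big],\qquad M'=M-\frac{m-1}{m}\E[B^R],
\]
with $M=M'=0$ for $m=1$. We call $B$ non-arithmetic if it is not concentrated on the integer multiples of one number.

The position of server $i$ is a continuous nondecreasing function $X_i(t)\in\mathbb R$, read modulo $1$. Let $V$ be the total remaining work, $R$ the remaining work of the customers in service, and $I$ the number of traveling servers. The work arriving in a time interval $U$ on an arc $J$ is $A(U\times J)$, and we write $A(U)$ for the whole circle. Thus
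\begin{equation}\label{eq:V}
V(t)-V(s)=A((s,t])-m(t-s)+\int_s^t I(u)\dx u .
\end{equation}

As a reference point we use a \emph{marker} with position $X_0(t)$, carried by one of the servers. Whenever the carrier is at the same point as a busy server, the marker goes to the busy server. So the marker either travels or stands at a customer in service, and it never passes a customer or a server. Let $D_i\in[0,1)$ be the distance from the marker to server $i$, and put $D=\max_iD_i$ and $\Sigma=\sum_iD_i$.

\begin{lemma}\label{lem:lap}
Divide the circle into $4m$ equal arcs $J$, and let $\Xi=\max_J\sup_{t\ge0}\{A((0,t]\times J)-t/2\}$. From any state at time $0$, each of $X_0,\dots,X_m$ increases by $1$ within time $C(1+V(0)+\Xi)$. By then all customers present at time $0$ have left. The variable $\Xi$ is stochastically bounded by an integrable variable that does not depend on $\rho$.
\end{lemma}
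\begin{proof}
If a server or the marker stays in $J$ from time $s$ to time $t$, then $t-s\le\alpha+V(0)+\Xi+t/2$. Apply this to $4m+1$ successive arcs. The second claim holds because the marker passes no customer. Each supremum is distributed as the workload of an $M/G/1$ queue with load $\rho/2$. It is stochastically increasing in $\rho$, and it has a finite mean at $\rho=1$.
\end{proof}

\begin{lemma}\label{lem:stat}
The system has a stationary version. Every stationary version can be equipped with a stationary marker, and satisfies $\E[I]=m\delta$, $\E[R]=m\rho\E[B^R]$,
\[
\E[R^{\gamma-1}]\le C,\qquad \E[V^{\gamma-1}]\le C\delta^{1-\gamma},\qquad \PP(V\le y)\le C(1+y)\delta\quad(y\ge0).
\]
\end{lemma}
\begin{proof}
For each waiting customer, multiply her service time by the sum of the distances from the servers to her, and let $F_1$ be the total. Let $F_2$ be the sum of the squared remaining service times of all customers. Put $F=1+V^2+2\alpha F_1+mF_2$, so that $1+V^2\le F\le C(1+V)^2$. The drifts of $V^2$, $2\alpha F_1$ and $F_2$ are at most
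\[
2V(I-m\delta)+C,\qquad -2(V-R)I+C,\qquad -2R+C .
\]
Hence $F$ has drift at most $C-2m\delta V$. A batch raises $F$ by at most $CY(1+V+Y)$. Taylor's formula, applied separately for $Y\le1+V$ and $Y>1+V$, bounds the drift of $F^{\gamma/2}$ by $C(1+V)^{\gamma-2}-c\delta V^{\gamma-1}$. After a change of constants this is at most $C\delta^{2-\gamma}-c\delta V^{\gamma-1}$. Integrate over $[0,t]$ from a fixed state, truncate $V$, and let $t\to\infty$. This gives the bound on $\E[V^{\gamma-1}]$ under any stationary law.

The value of $\E[I]$ follows from \eqref{eq:V}, and the claims on $R$ from Little's law for the customers in service. Given $V(0)\le y$, Lemma \ref{lem:lap} yields $\int_0^{C(1+y)}I\dx t\ge\alpha$ with probability at least $1/2$. Taking expectations proves the last bound.

For existence, note that the set $\{V\le C/\delta\}$ is reached in mean time at most $F$. From this set the system empties within a fixed time if no batch arrives. So the mean time between emptying epochs is bounded, uniformly in the server positions. At these epochs the unordered server positions form a Markov chain on a compact space. For almost every input, its next state is continuous at a given initial state. Indeed, arrivals exactly at a server or exactly at an emptying epoch have probability zero, and if two servers reach a customer together, the choice between them only permutes the servers. The chain is therefore weakly Feller and has an invariant law. The cycle formula gives a stationary version.

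Finally, take the set of positions at time $t$ that can be reached by markers started arbitrarily early. It is nonempty and finite, and the dynamics map it onto the corresponding later sets. Its size is stationary and nonincreasing, hence constant. A uniform choice from it gives a stationary marker.
\end{proof}

We do not claim that the stationary version is unique. All results hold for each version, with the same constants.

\begin{definition}
The input is \emph{$h$-regular} in a period if $\big|A(U\times J)-m|U||J|\big|\le h/16$ for all arcs $J$ and all subintervals $U$ with $|U|\le h\log^4h$.
\end{definition}
Taking $U$ to be a point shows that every batch in such a period has work at most $h/16$.

\begin{lemma}\label{lem:reg}
Let $h$ be large and $\delta\le(\log h)^{-5}$. In a period of length $t\ge h$, the input fails to be $h$-regular with probability at most $Cth^{-q}$.
\end{lemma}
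\begin{proof}
A batch with work above $h^{q/\gamma}$ occurs with probability at most $Cth^{-q}$. Remove these batches. Take a grid with mesh about $1$ in time and $1/h$ in space. Every relevant rectangle lies between two of at most $Cth^4$ grid rectangles, whose mean work is $m|U||J|+o(h)$. By Bernstein's inequality, the work in one of these deviates from its mean by $h/32$ with probability at most $2\exp\{-ch/(\log^4h+h^{q/\gamma})\}$. Now take a union bound.
\end{proof}

\section{The relative positions of the servers}\label{sec:convoy}
In this section $m\ge2$ and $\delta$ is small. We show that a large workload forces the servers into one convoy, and we determine their spacing. \textbf{Step 1} gives two sample path properties, and \textbf{Step 2} applies them in a long time window. \textbf{Step 3} shows that the convoy forms. Its length is bounded in \textbf{Step 4}, and its average shape is found in \textbf{Step 5}.

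\subsection{Step 1: Two sample path properties}
Two servers \emph{meet} when they are at the same point of the circle.

\begin{lemma}\label{lem:path}
For $0<\eps\le1/(2m)$ there is a $C_\eps\ge1$ such that the following holds for large $h$. Consider a period in which the input is $h$-regular, with tolerance $h/8$ instead of $h/16$, and all customers present have service time at most $h/8$.
\begin{enumerate}
\item[(a)] If $[t-C_\eps h,t]$ lies in the period and a server covers distance $\eps$ in $[t-h,t]$, then $V(t)\le C_\eps h$.
\item[(b)] Suppose that no server covers more than $\eps$ in time $h$. If $X_i=X_k$ at some moment of the period, then this happens again in every later subinterval of length $h$. In particular, $|X_i-X_k|$ remains at most $\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Put $\eps_j=\eps(2m+1)^{-j}$, $h_0=h$ and $h_{j+1}=4h_j/\eps_{j+1}$. Let $U_0=[t-h,t]$, and let $U_{j+1}$ be the interval of length $h_{j+1}$ just before $U_j$. We construct nested open arcs $J_j$ of length $\eps_j$ such that some server crosses $J_j$ during $U_j$. The hypothesis provides $J_0$.

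Split $J_j$ into $2m+1$ equal open arcs. One of them, $J_{j+1}$, contains no server at either endpoint of $U_{j+1}$. If no server crosses it during $U_{j+1}$, then none enters it. It then collects work at least $4mh_j-h$, all of which must start service during $U_j$. But at most $m(h_j+h)$ work can start during $U_j$, a contradiction.

The arc $J_m$ is thus crossed $m+1$ times, so some server completes a lap during $U_m\cup\dots\cup U_0$. Every customer waiting at time $t$ arrived in this interval. Hence $V(t)\le m\sum_{j\le m}h_j+(m+1)h$.

(b) Suppose that $X_i(s)=X_k(s)$ and $X_k<X_i$ on $(s,s+h]$. Apart from a service in progress at time $s$, server $k$ then only serves customers who arrived during $[s,s+h]$ on the arc covered by server $i$. Therefore
\[
h\le h/8+(mh\eps+h/8)+\alpha\eps\le 3h/4+\alpha,
\]
which is false for large $h$. The claim follows because the set of meeting times is closed.
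\end{proof}

\subsection{Step 2: A time window}
Fix $\eps=1/(4m^2)$. A \emph{level} is a power of two $x$ with $x_0\le x\le\exp(\delta^{-1/5})$, where $x_0$ is a large constant. For a level $x$ put
\[
h=\frac{x}{4C_\eps},\qquad H=C_1x,\qquad T=x\log^3x,
\]
where $C_1\ge1$ is chosen below. Let $E_x$ be the event that $V(t)\in[x,4x]$ for some $t\in[0,H]$. The motion is called \emph{steady} in a period if no server covers more than $\eps$ in time $h$, and each of $X_0,\dots,X_m$ increases by at least $1$ in time $H$.

Later we need to add customers at time $0$. In this section we therefore allow a fixed set of $k\ge0$ \emph{extra} customers, added at time $0$, with total work $Y_0\le h/16$. Regularity, the event $E_x$ and the event $G_x$ below refer to the system without them. The conclusions hold for the system with them.

\begin{lemma}\label{lem:window}
Suppose that $E_x$ occurs and the input is $h$-regular in $[-2T,T]$. Then throughout $[-T,T]$ the motion is steady, $x/2\le V\le5x$, and all customers present have service time at most $h/8$.
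\end{lemma}
\begin{proof}
By \eqref{eq:V}, $V(t)-V(s)$ is within $h/8$ of $\int_s^tI$ for $-2T\le s\le t\le T$. In particular $V(-2T)\le5x$. In this window the proof of Lemma \ref{lem:lap} applies with $h/8$ in place of $\Xi$. We can thus choose $C_1$ such that every $X_i$ increases by $1$ during $[s,s+H]$ whenever $V(s)\le5x$. So all customers present after time $-2T+H$ arrived in the window, and their service times are at most $h/8$.

Take a subinterval of $[-T,T]$ on which $V>x/4$. By Lemma \ref{lem:path}(a), no server covers $\eps$ in time $h$ there. Hence $\int I\le C\log^3x$ over this subinterval, and $V$ varies by at most $x/16$ on it. Jumps of $V$ are at most $x/32$. Start from a time at which $V\in[x,4x]$ in the system without extra customers. The maximal such subinterval around it must then be all of $[-T,T]$. The same argument, started just before time $0$, applies with the extra customers. All claims follow.
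\end{proof}

\subsection{Step 3: Formation of the convoy}
The next lemma expresses that several separate groups of servers are unstable. Its proof is the usual Rouch\'e argument for multi-server queues.

\begin{lemma}\label{lem:root}
Let $m_1+\dots+m_d=m$, with $d\ge2$ positive integers. For small $\delta$, the equation
\begin{equation}\label{eq:root}
\prod_{j=1}^d\Big(1-\frac{m_jz}{m\rho}\Big)=e^{-z}
\end{equation}
has a root with $\operatorname{Re}z\ge c$ and $|z|\le C$.
\end{lemma}
\begin{proof}
By Hurwitz's theorem it suffices to find a root with $\operatorname{Re}z>0$ for $\rho=1$. Let $P(z)$ be the product. On the imaginary axis $|P|\ge1$, with equality only at $0$. For $0<\theta<1$, Rouch\'e's theorem shows that $e^zP(z)=\theta$ has $d$ roots with $\operatorname{Re}z>0$, all in the bounded set $\{|P|\le1\}$. Moreover,
\[
e^zP(z)=1-\tfrac12z^2\sum_j(m_j/m)^2+O(z^3).
\]
So exactly two roots tend to $0$ as $\theta\uparrow1$, and one of these is real and negative. At least one of the $d$ roots therefore has a limit point with positive real part.
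\end{proof}

The \emph{meeting graph} of a period joins two servers if they meet in that period. Let $G_x$ be the event that $E_x$ occurs, the input is $h$-regular in $[-2T,T]$, and the meeting graph of $[-T,-2T/3]$ is connected. Write $X^+=\max_{i\ge1}X_i$.

\begin{proposition}\label{prop:convoy}
On $G_x$, the positions can be chosen such that throughout $[-T/2,T]$
\begin{equation}\label{eq:convoy}
X_0=\min_{i\ge1}X_i,\qquad D=X^+-X_0\le(m-1)\eps .
\end{equation}
Moreover,
\begin{equation}\label{eq:bad}
\PP(E_x\setminus G_x)\le CTx^{-q}\,\PP(V\le CT).
\end{equation}
\end{proposition}
\begin{proof}
Take a spanning tree of the meeting graph, and choose the positions of neighbors to be equal when they meet. By Lemmas \ref{lem:path}(b) and \ref{lem:window}, all servers stay within $(m-1)\eps$ of each other after time $-2T/3$. By continuity we can take $X_0$ between the smallest and the largest $X_i$. An inequality $X_0\le X_i$ persists, and it extends to a neighbor of $i$ at their next meeting. After a further time $mh$ it holds for all $i$. This proves \eqref{eq:convoy}.

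On $E_x$ we have $V(-2T)\le CT$. Condition on the history up to time $-2T$. Lemma \ref{lem:reg} bounds the probability of irregular input. Divide $[-T,-2T/3]$ into at least $c\log^2x$ \emph{attempts} of length $H+(m-1)H'$, where $H'=C_2x\log x$ and $C_2$ is large. We claim that, given its past, an attempt has probability at least $c$ of containing unsteady motion or having a connected meeting graph. Since $e^{-c\log^2x}\le Cx^{-q}$, this claim and Lemma \ref{lem:window} give \eqref{eq:bad}.

\emph{Reduction to one stage.} Fix $\beta\in(1/q,1/2)$ and put $g=x^\beta$. Let $\zeta$ be the first time at which steadiness or $g$-regularity fails within the attempt. Discard the first $H$ time units, count meetings from then on, and divide the rest into $m-1$ stages of length $H'$. Before $\zeta$, every customer present during a stage arrived in the last $H$ time units. Hence $V\le Cx$, and Lemma \ref{lem:path}(b) applies with $g$ in place of $h$.

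Consider a stage starting at time $s<\zeta$, at which the meeting graph has $d\ge2$ components. We call these groups. Let $\Omega$ be the event that $\zeta>s+H'$ and no two groups meet during the stage. We show that $\PP(\Omega)\le1-c$, conditionally on the history up to $s$. Then, with probability at least $c^{m-1}$, the graph becomes connected or $\zeta$ occurs. By Lemma \ref{lem:reg}, $g$-regularity fails with probability $O(x^{1-\beta q}\log x)=o(1)$, so the claim follows.

\emph{An approximate martingale.} Choose positions along a spanning tree of each group. If server $l$ is outside a group, then $\lfloor X_l-X_i\rfloor$ has been constant for each member $i$, and it is the same for members that have met. Thus the groups occupy disjoint arcs. Number them clockwise. Let $m_j$ be the size of group $j$ and $P_j(t)$ its smallest position, with
\[
P_1<\dots<P_d<P_{d+1}:=P_1+1,\qquad P_1(s)=0 .
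\]
We work up to time $s'$, the minimum of $\zeta$, $s+H'$ and the first meeting of two groups. Take $z$ from Lemma \ref{lem:root}. Put $c_d=1$ and $c_{j-1}=c_j(1-m_jz/(m\rho))$, so that $c_0=e^{-z}$ and $c\le|c_j|\le C$. Define a function on the circle by
\[
\phi_t(y)=c_je^{-zy}\quad\text{for }P_j(t)\le y<P_{j+1}(t).
\]
By steadiness, $|\phi_t|\le Ce^{-c(t-s)/x}$, and $|\phi_t|\ge c$ for $t\le s+h$. No $P_j$ passes a customer, so the value of $\phi_t$ at a customer is constant during her stay. Let
\[
Z(t)=\sum_{n}v_n(t)\phi_t(y_n)+\frac\alpha z\sum_{i=1}^m\phi_t(X_i(t)),
\]
where $v_n(t)$ and $y_n$ are the remaining work and the location of customer $n$. Server $i$ contributes $-\phi_t(X_i)$ to the derivative of $Z$, whether it serves or travels. Arrivals contribute at mean rate
\[
m\rho\int\phi_t(y)\dx y=\frac{m\rho}{z}\sum_{j=1}^d(c_j-c_{j-1})e^{-zP_j}=\sum_{j=1}^dm_j\phi_t(P_j).
\]
The drift of $Z$ is therefore the sum of $\phi_t(P_j)-\phi_t(X_i)$ over all groups $j$ and their members $i$. By Lemma \ref{lem:path}(b),
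\[
X_i(t)-P_j(t)\le m\sum_{l=1}^m\big(X_l(t)-X_l(t-g)\big).
\]
The right-hand side has integral at most $Cg$ over any time interval of length $x$. As $\phi_t$ decays exponentially, the total drift up to $s'$ is at most $Cg$ in modulus.

Let $\mathcal M$ be the compensated sum of the jumps of $Z$ in $(s,s']$ caused by batches with $Y\le g$. On $\Omega$ there are no other batches. The others contribute at most $Cxg^{1-\gamma}\le Cg$ to the compensator. On $\Omega$ we also have $|Z(s+H')|\le Cxe^{-cH'/x}\le1$, if $C_2$ is large. Hence
\begin{equation}\label{eq:pin}
|\mathcal M+Z(s)|\le Cg\quad\text{on }\Omega .
\end{equation}

\emph{The fluctuations are too large for \eqref{eq:pin}.} Given the service times of a batch, independence of the locations gives $\E|\sum_nB_n\phi_t(y_n)|^2\ge\sum_nB_n^2\int|\phi_t|^2$. Therefore $\E|\mathcal M|^2\ge cx\PP(\Omega)$. Kunita's inequality \cite[Theorem 4.4.23]{App} bounds the fourth moment of a compensated Poisson integral of $f$ by $C\E[(\int|f|^2)^2+\int|f|^4]$, where the integrals are with respect to the intensity. It gives $\E|\mathcal M|^4\le C(x^2+xg^2)\le Cx^2$. Let $\mathcal M'$ be a conditionally independent copy of $\mathcal M$. By \eqref{eq:pin} and the Cauchy--Schwarz inequality,
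\[
cx\PP(\Omega)\le\E|\mathcal M-\mathcal M'|^2\le Cg^2+Cx\sqrt{1-\PP(\Omega)} .
\]
Since $g^2=o(x)$, this forces $\PP(\Omega)\le1-c$.
\end{proof}

\begin{remark}\label{rem:causal}
Under \eqref{eq:convoy} all servers lie in an arc shorter than $1/8$. So when the convoy crosses a point $y$, the servers that have reached $y$ do not affect the times at which the others reach it.
\end{remark}

\subsection{Step 4: The length of the convoy}
In Steps 4 and 5 all probabilities are conditional on the history up to time $-T/2$, and all estimates are uniform in that history. Let $\chi(t)$ be the indicator that, throughout $[-T/2,t]$, the motion is steady and $D\le(m-1)\eps$. It is predictable, and $\chi(T)=1$ on $G_x$. While $\chi=1$ we take $X_i=X_0+D_i$. Put
\[
U_j=[jH,(j+1)H),\qquad W_j=\int_{U_j}\chi D\dx t,
\]
and let $\|\cdot\|$ be the $L^{\gamma/2}$ norm.

\begin{lemma}\label{lem:length}
For $|j|\le3$ we have $\|W_j\|\le C(1+Y_0)$. Moreover, for $0\le L\le H$,
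\begin{equation}\label{eq:tail}
\int_{U_j}\big(X^+(t-L)-X_0(t)\big)^+\dx t\le Z_j(L)+Z_j'\sup_{U_j}D\quad\text{on }G_x,
\end{equation}
with nonnegative variables satisfying $\E[Z_j(L)]\le C\E[B+B^2;B>L]$ and $\E[Z_j']\le C(1+Y_0)$.
\end{lemma}
\begin{proof}
Call a customer of the Poisson input \emph{inner} if she arrives on the arc $[X_0,X^+]$, and \emph{outer} otherwise. Let $\Gamma_j$ be the inner work arriving in $U_j$ while $\chi=1$. Then $\Gamma_j-m\rho W_j$ has mean zero and variance at most $\lambda\E[Y^2]\E[W_j]$. Hence
\begin{equation}\label{eq:Gamma}
\|\Gamma_j\|\le m\|W_j\|+C\|W_j\|^{1/2}.
\end{equation}

Take $j\le3$ with $U_{j-2}\subset[-T/2,T]$, and consider the times $t\in U_j$ with $\chi(t)=1$. The customers present at these times arrived in $U_{j-1}\cup U_j$. The total time during which the marker travels, or stands at an inner or extra customer, is at most $Z_j'=C+Y_0+\Gamma_{j-1}+\Gamma_j$.

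At the other times the marker stands at an outer customer $n$. Her service began at the time $t_n\ge t-B_n$ at which $X^+$ reached her location $y_n$. Hence $D(t)=X^+(t)-X^+(t_n)$. We bound this distance in terms of the input alone.

Choose $b_1>0$ with $\PP(B\ge b_1)\ge1/2$. Call a customer a \emph{leader} if she is listed first in her batch and has service time at least $b_1$. At most $m(B_n/b_1+1)$ leaders can start service during the service of $n$. Divide $U_{j-2}\cup U_{j-1}\cup U_j$ into boundedly many cells with lengths in $[h/4,h/2]$. For each cell, consider the leaders of other batches that arrived in it. Take the distance from $y_n$ needed to collect more than $m(B_n/b_1+1)$ of them, capped at $1/2$. Let $\Delta_n$ be the maximum over the cells. The interval $[t_n-h,t_n]$ contains a cell, and no server visits $(y_n,y_n+1/2]$ during this interval. It follows that $D(t)\le\Delta_n$.

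Let $Z_j(L)=\sum_nB_n\Delta_n1\{B_n>L\}$, summed over the Poisson input in $U_{j-1}\cup U_j$. The leaders of a cell form a Poisson process on the circle with rate at least $cx$. So for a batch added to the input, and given this batch, $\Delta_n$ has $L^3$ norm at most $C(1+B_n)/x$. Mecke's formula for the Poisson process of batches now gives the bound on $\E[Z_j(L)]$.

Next, let $s=\gamma/2$, and let $N$ be the number of batches in the sum. Then $Z_j(0)^s$ is at most $N^{s-1}$ times the sum of the $s$-th powers of the contributions of the batches. Mecke's formula and the inequalities of Cauchy--Schwarz and Minkowski give
\[
\E[Z_j(0)^s]\le Cx\cdot x^{s-1}\,\E\big[\big((Y+Y^2)/x\big)^s\big]\le C .
\]
We have shown that $W_j\le Z_j(0)+(m-1)\eps Z_j'$. Since $m(m-1)\eps\le1/4$, inequality \eqref{eq:Gamma} yields
\[
\|W_j\|\le C(1+Y_0)+\tfrac13\big(\|W_{j-1}\|+\|W_j\|\big).
\]
Thus $\|W_j\|\le C(1+Y_0)+\|W_{j-1}\|/2$. We start from the trivial bound $W_j\le H$ and iterate over $c\log^3x$ blocks. This bounds $\|W_j\|$ for $-4\le j\le3$, and hence also $\E[Z'_j]$.

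Finally, the integrand in \eqref{eq:tail} is at most $D(t)$. It vanishes when the marker stands at an outer customer with $B_n\le L$. This proves \eqref{eq:tail}.
\end{proof}

\subsection{Step 5: The average shape of the convoy}
In a convoy, the next customer goes to the server that comes first. This is the recursion of Kiefer and Wolfowitz \cite{KW} for a saturated queue, and it leads to independent renewal processes.

\begin{lemma}\label{lem:renewal}
Let $B$ be non-arithmetic. Start with $m$ numbers in $[0,L']$, and repeatedly add an independent copy of $B$ to the smallest. Let $\mathbf l_n$ be the vector after $n$ additions, minus its minimum. For bounded, continuous and symmetric $\varphi$,
\[
\frac1{N+1}\sum_{n=0}^N\varphi(\mathbf l_n)\longrightarrow\bar\varphi:=\E\big[\varphi(0,B_1^R,\dots,B^R_{m-1})\big]
\]
in probability as $N\to\infty$, uniformly in the initial numbers.
\end{lemma}
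\begin{proof}
The successive values of the coordinates form $m$ independent delayed renewal processes. Apart from ties, $\mathbf l_n$ consists of a zero and the forward recurrence times of the other processes at an epoch of one of them. Let $F_j$ be the sum of $\varphi(\mathbf l_n)$ over the epochs in $[j,j+1)$. Its conditional second moment is bounded, whatever the past.

By the renewal theorem \cite[Chapter V]{Asm}, the mean number of epochs of one process in $[j,j+1)$ tends to $1/b$. Also, its forward recurrence time at $t$ tends in law to $B^R$, and the probability of an epoch exactly at $t$ tends to $0$. By independence, $\E[F_j]\to m\bar\varphi/b$, uniformly over bounded delays. The forward recurrence times are tight. The Markov property therefore gives $\operatorname{Cov}(F_j,F_{j+i})\to0$ as $i\to\infty$, uniformly in $j$ and in the initial numbers. So the averages of the $F_j$ tend to $m\bar\varphi/b$ in probability. The same result for $\varphi\equiv1$ converts this into the claim.
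\end{proof}

On $G_x$, let $T_i(y)$ be the first time at which $X_i=y$, so that $T_0=\max_{i\ge1}T_i$. Define the lags
\[
\Lambda(y)=T_0(y)-\min_{i\ge1}T_i(y),\qquad \Lambda'(y)=\frac1m\sum_{i=1}^m\big(T_0(y)-T_i(y)\big)\le\Lambda(y).
\]
We consider them on $\mathcal Y=[X_0(0),X^+(H)]$. This interval has length between $1$ and $C$, and its passage times lie in $[-H,2H]$. For a function $f$ on an interval, let $|f|_*$ be the supremum of $|\int_Jf|$ over all subintervals $J$. Put
\[
\Theta_0=\sup_{|t|\le2H}\Big(D(t)+\frac{|V(t)-V(0)|}x\Big),\qquad
\Theta=\Theta_0+|\Lambda-M|_*+|\Lambda'-M'|_* .
\]

\begin{proposition}\label{prop:shape}
We have $\E[\Theta;G_x]\le\omega(x)\le C(1+Y_0)$, where the function $\omega$ may depend on $k$ and $Y_0$ but not on $\rho$. If $B$ is non-arithmetic, then $\omega(x)\to0$ as $x\to\infty$.
\end{proposition}
\begin{proof}
By Fubini's theorem, $\int_{\mathcal Y}\Lambda\le W_{-1}+W_0+W_1$. So $\|\Theta1_{G_x}\|\le C(1+Y_0)$ by Lemma \ref{lem:length}. Since $\gamma/2>1$, it remains to show that $\Theta1_{G_x}\to0$ in probability for non-arithmetic $B$.

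\emph{The term $\Theta_0$.} Take $\eps'<\eps$ and $h'=\eps'x/(4C_{\eps'})$. With probability tending to one, the input is $h'$-regular in $[-T/2,T]$. Also $Y_0\le h'/16$ for large $x$. On $G_x$, neighbors in the spanning tree keep meeting. Lemma \ref{lem:path}, applied with $\eps'$ and $h'$, and \eqref{eq:V} then give $\Theta_0\le m\eps'$. Hence $\Theta_0\to0$ in probability on $G_x$.

\emph{Truncation.} The integral $\int_{\mathcal Y}(\Lambda-L)^+$ is at most the sum of the left-hand sides of \eqref{eq:tail} for $j=-1,0,1$. It therefore tends to zero in probability as first $x\to\infty$ and then $L\to\infty$. For the vector $(0,B_1^R,\dots,B_{m-1}^R)$, the two lags have means $M$ and $M'$. So it suffices to prove that $|\varphi-\bar\varphi|_*\to0$, where $\varphi(y)$ is $\min(\Lambda(y),L)$ or $\min(\Lambda'(y),L)$, and $\bar\varphi$ is the corresponding limit in Lemma \ref{lem:renewal}.

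Let $\ell=x^{-2/3}$, and let $\varphi_\ell(y)$ be the average of $\varphi$ over the segment $[y,y+\ell)$. Since $|\varphi-\varphi_\ell|_*\le2L\ell$, it is enough to show that
\begin{equation}\label{eq:local}
\E\Big[\int_{\mathcal Y}|\varphi_\ell(y)-\bar\varphi|\dx y;\,G_x\Big]\to0 .
\end{equation}
Choose the origin such that $X_0(-3H)=0$. Then $\mathcal Y\subset[3,C]$.

\emph{Exceptional segments.} Call $y$ \emph{clean} if its segment, read on the circle, contains no extra customer and receives no arrival at a time in $[-2H,2H]$ at which it intersects $[X_0,X^+]$. An arrival can spoil a segment only if it lands within $\ell$ of the convoy. By Lemma \ref{lem:length}, the mean number of such arrivals on $G_x$ is at most $C(1+Y_0+x\ell)$. The points that are not clean thus have mean measure at most $C\ell(1+k+Y_0+x\ell)\to0$. The points with $\Lambda(y)>L'$ have mean measure at most $C(1+Y_0)/L'$.

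\emph{One segment.} Fix $y$. Let $s_0$ be the time at which the marker reaches $y-1+\ell$. Let $s_1$ be the first time from then on at which a server is in the segment. Consider the $N$ customers of the Poisson input who arrive in the segment during $(s_0,s_1)$. Their service times and their locations within the segment affect no motion before $s_1$. Given all other input, these variables are therefore independent, with their original laws. Let $T_i'$ be the time at which server $i$ would enter the segment if, after $s_0$, every server halted on entering it. The $T_i'$ depend only on the other input. On $G_x$ they equal $T_i(y)$, by Remark \ref{rem:causal}.

Run the recursion of Lemma \ref{lem:renewal} from $(T_i')$, using the $N$ service times in order of location. Average the resulting values of $\varphi$, with the $N+1$ normalized spacings of the locations as weights. On $G_x$, for clean $y\in\mathcal Y$, the result is $\varphi_\ell(y)$. Indeed, exactly these $N$ customers are served in this passage, each by the server that comes first, and travel does not change the lags.

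Given the service times, the weighted average has the unweighted average as its mean, and its variance is at most $L^2/(N+2)$. By Lemma \ref{lem:renewal}, its mean distance to $\bar\varphi$ tends to zero as $N\to\infty$, uniformly over $\max T_i'-\min T_i'\le L'$.

On $G_x$, for $y\in\mathcal Y$, the interval $(s_0,s_1)$ lies in $[-2H,2H]$ and has length at least $h$. It thus contains one of boundedly many fixed time cells of length at least $h/4$. In each cell, the number of batches whose first customer lands in the segment is Poisson with mean at least $cx\ell\to\infty$. Hence $N\to\infty$ in probability. Integrating over $y$, and letting $x\to\infty$ and then $L'\to\infty$, proves \eqref{eq:local}.
\end{proof}

\section{The mean amount of work}\label{sec:work}
We return to unconditional stationary expectations.

\begin{definition}
A quantity is \emph{negligible} if it is zero for $m=1$, is bounded for small $\delta$, and tends to zero as $\delta\downarrow0$ when $B$ is non-arithmetic.
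\end{definition}

For $m\ge2$, let $G=\bigcup_xG_x$ and $\pi_x=\PP(x/2\le V\le5x)$, and fix $\nu\in(0,q-2)$. Note that $\sum_x\pi_x\le4$. On $G_x$ we have $V(-T/2)\in[x/2,5x]$, so Proposition \ref{prop:shape} gives
\begin{equation}\label{eq:Theta}
\E[\Theta;G_x]\le\omega(x)\pi_x .
\end{equation}

\begin{lemma}\label{lem:sum}
Let $m\ge2$. As $\delta\downarrow0$:
\begin{enumerate}
\item[(a)] $\sum_x\pi_x/x=O(\delta)$, and $\PP(V\le y)=o(\delta)$ for each fixed $y$;
\item[(b)] $\E[(1+V)^\nu;G^c]=o(\delta)$ and $\E[1+V;G^c]=o(1)$;
\item[(c)] $\delta^{-1}\E[\Sigma]-mM'/\alpha$ and $\delta^{-1}\E[ID]$ are negligible.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $x_1$ be the largest level. Lemma \ref{lem:stat} gives $\E[1+V;V>x_1]\le C\delta^{1-\gamma}x_1^{2-\gamma}=o(\delta)$. Together with \eqref{eq:bad}, it also gives
\begin{equation}\label{eq:bad2}
\PP(E_x\setminus G_x)\le CTx^{-q}\min(1,T\delta).
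\end{equation}

(a) On $G_x$ every server completes a lap during $[0,H]$. Hence $\alpha\PP(G_x)\le H\,\E[I;x/2\le V\le5x]$, and $\sum_x\PP(G_x)/x\le C\E[I]$. With \eqref{eq:bad2} and $\PP(V\le x_0)\le C\delta$ we obtain
\begin{equation}\label{eq:inv}
\E[1/(1+V)]\le C\delta .
\end{equation}
This proves the first claim.

Take $f$ with $f'(v)=-\log^+\!\big(1/(\delta(1+v))\big)$. Then $0\le f''(v)\le1/(1+v)$ and $\delta|f'(v)|\le1/(1+v)$. The mean drift of $f(V)$ is zero, so
\[
\E\big[I\,|f'(V)|\big]\le m\delta\,\E|f'(V)|+\tfrac12\lambda\E[Y^2]\,\E[1/(1+V)]\le C\delta .
\]
As $|f'(y)|\to\infty$ for fixed $y$, we get $\E[I;V\le y]=o(\delta)$. If $V(0)\le y$ and no batch arrives in $[0,y+1]$, then $V\le y$ there and $\int_0^{y+1}I\ge1$. Therefore $\PP(V\le y)\le e^{\lambda(y+1)}(y+1)\E[I;V\le y]=o(\delta)$.

(b) By (a) and \eqref{eq:bad}, $\PP(E_x\setminus G_x)=o(\delta)$ for fixed $x$. Dominated convergence, based on \eqref{eq:bad2}, gives
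\begin{equation}\label{eq:bad3}
\sum_xx^\nu\PP(E_x\setminus G_x)=o(\delta),\qquad \sum_xx\PP(E_x\setminus G_x)=o(1).
\end{equation}
The ranges $V<x_0$ and $V>x_1$ contribute $o(\delta)$.

(c) Let $f(t)$ be either $\Sigma(t)-M'I(t)/\alpha$ or $I(t)D(t)$. We have to show that $\E[f]/\delta$ is negligible. On $G_x$, Fubini's theorem gives
\[
m\int_{X^+(0)}^{X_0(H)}\Lambda'(y)\dx y\le\int_0^H\Sigma\dx t\le m\int_{X_0(0)}^{X^+(H)}\Lambda'(y)\dx y .
\]
The same bounds, with $\Lambda'$ replaced by $1$, hold for $\int_0^HI\dx t/\alpha$. For both choices of $f$ it follows that $|\int_0^Hf|\le C\Theta$ and $\int_0^H|f|\le C(1+\Theta)$.

Put $\psi_x(v)=(1-|\log_2(v/2x)|)^+$. These functions are supported on $[x,4x]$, and they sum to one on $[2x_0,2x_1]$. On $G_x$ we have $|\psi_x(V(t))-\psi_x(V(0))|\le C\Theta_0\le C$ for $t\in[0,H]$. By stationarity and \eqref{eq:Theta},
\[
\big|\E[f\psi_x(V)]\big|=\frac1H\Big|\E\int_0^Hf(t)\psi_x(V(t))\dx t\Big|\le C\,\frac{\omega(x)\pi_x}x+C\,\PP(E_x\setminus G_x).
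\]
Now sum over $x$, and use \eqref{eq:bad3} and both parts of (a).
\end{proof}

The integer $N(t)=\sum_i\lfloor X_i(t)-X_0(t)\rfloor$ is nondecreasing. It counts how often servers catch up with the marker from behind. Let $\Psi$ be the sum of $N(0)-N(s_n)$ over the customers $n$ in service at time $0$, where $s_n$ is the arrival time of $n$. For $m=1$ we have $\Psi=0$.

\begin{lemma}\label{lem:wrap}
For $m\ge2$ we have $\E[\Psi]=o(\delta)$.
\end{lemma}
\begin{proof}
On $G$ we have $\Psi=0$. Let $s$ be the elapsed time of the oldest service in progress at time $0$. Let $N^*$ be the largest number of full laps made by a server during $[-s,0]$. No server completes a lap while a customer waits, so $\Psi\le m^2(N^*+2)$. By Lemma \ref{lem:sum}(b) it suffices to show, for a large constant $C_3$, that
\[
\E\big[N^*;N^*>C_3(1+V)^\nu\big]=o(\delta).
\]

Let $A'$ be the input with all service times capped at $b_0$. Choose $b_0$ so that $A'$ has rate at least $m-1/4$ for small $\delta$. For a power of two $y$, let $\Omega_y$ be the event that $A'(U)\ge(m-\frac12)|U|-y^\nu$ for all intervals $U\subset[-y,0]$. Chernoff's bound on a unit grid gives $\PP(\Omega_y^c)\le Cy^2e^{-cy^\nu}$.

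Suppose that $N^*>C_3(1+V(0))^\nu$ and $s\in(y/2,y]$. Since $N^*\le y/\alpha$, the number $y$ is large and $V(-y)\le V(0)+my\le Cy^{1/\nu}$. We claim that $\Omega_y$ fails.

Assume that it holds. Only $m-1$ servers can serve the arrivals of $(-s,0]$, so $V(0)\ge s/2-y^\nu\ge y/8$. Let $t_j\ge\alpha j$ be the time that a given server needs for $j$ laps, starting at $-s$. The arrivals of the first $t_j$ time units start service within $t_{j+1}$ time units. If $t_{j+1}\le s$, this gives
\[
(m-\tfrac12)t_j-y^\nu\le(m-1)(t_{j+1}+b_0).
\]
So $t_j$ grows geometrically once $j\ge Cy^\nu$. Hence $N^*\le Cy^\nu\le CV(0)^\nu$, a contradiction for large $C_3$.

The event $\Omega_y$ is independent of $V(-y)$. The expectation is thus at most $C\sum_yy^3e^{-cy^\nu}\PP(V\le Cy^{1/\nu})$. This is $o(\delta)$ by Lemmas \ref{lem:stat} and \ref{lem:sum}(a) and dominated convergence.
\end{proof}

From now on we use the abbreviations
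\begin{equation}\label{eq:const}
r=\frac{\lambda\E[K]\E[B^2]}{2m^2}=\frac{\rho\E[B^R]}m,\qquad
\kappa=\frac bm\,\frac{\E[K(K-1)]}{\E[K]},\qquad
a=\frac{\alpha+\kappa+2\rho r}{1-\rho}.
\end{equation}
The next result plays the role of the pseudo-conservation law of Boxma and Groenendijk \cite{BG}.

\begin{proposition}\label{prop:work}
Up to a negligible term, $\E[V]/m=r+\rho(r+a/2)-M'$.
\end{proposition}
\begin{proof}
The increments of $V^2$ are integrable, so by stationarity they have mean zero. Hence
\begin{equation}\label{eq:V2}
2m\delta\,\E[V]=\lambda\E[Y^2]+2\E[VI].
\end{equation}
The contribution of customer $n$ to $\int VI\dx t$ is the integral, over the times $t$ of her service, of $\alpha\sum_i(X_i(t)-X_i(s_n))$. Suppose that she arrives at distance $u_n$ from the marker and is served by server $l$. Then $X_0(t)-X_0(s_n)=u_n-D_l(t)$, and therefore
\[
\sum_{i=1}^m\big(X_i(t)-X_i(s_n)\big)=\big[mu_n-\Sigma(s_n)\big]+\big[\Sigma(t)-mD_l(t)\big]+\big[N(t)-N(s_n)\big].
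\]
Apply Little's law to each bracket. The first is independent of $B_n$, and by PASTA its mean is $m/2-\E[\Sigma]$. We find
\[
\frac{\E[VI]}\alpha=m\rho\Big(\frac m2-\E[\Sigma]\Big)+\E\Big[\sum_{l\text{ busy}}(\Sigma-mD_l)\Big]+\E[\Psi].
\]
The sum of $\Sigma-mD_l$ over all servers is zero, so the middle term is at most $m\E[ID]$ in modulus. Insert this into \eqref{eq:V2}, and use $\lambda\E[Y^2]=m^2(2r+\rho\kappa)$ and Lemmas \ref{lem:sum}(c) and \ref{lem:wrap}. Up to a negligible term we get
\[
\frac{\E[V]}m=\frac{2r+\rho\kappa+\rho\alpha}{2\delta}-M'.
\]
The fraction equals $r+\rho(r+a/2)$.
\end{proof}

\section{The mean sojourn time of a batch}\label{sec:batch}
We now carry out a mean value analysis along the lines of \cite{EABR}, with the marker in the role of the server. \textbf{Step 1} identifies the corrections caused by the other servers. \textbf{Step 2} derives the integral equations, and \textbf{Step 3} solves them. \textbf{Step 4} yields $\E[S^B]$.

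\subsection{Step 1: Two correction terms}
Let $\E_k$ refer to the stationary system with $k$ extra customers added at time $0$. They have independent uniform locations and independent service times, with total $Y_0$. Take $X_0(0)=0$.

For $u\in[0,1]$, let $\tau(u)$ be the first time $t\ge0$ with $X_0(t)=u$. Let $\sigma(u)\le\tau(u)$ be the first time $t\ge0$ at which some server is at this point of the circle. Let $Q(u)$ be the sum of three amounts of work: $R(0)$, the work waiting in $[0,u)$ at time $0$, and the work arriving later at a point $y\in[0,u)$ before time $\tau(y)$. Put
\[
\xi(u)=\tau(u)-\sigma(u),\qquad \eta(u)=\tau(u)-\alpha u-\frac{Q(u)}m,\qquad D^*=\sup_{0\le t\le\tau(1)}D(t).
\]
For $m=1$ these all vanish when $0<u<1$. With $|\cdot|_*$ now taken on $[0,1]$, define
\[
\Theta^*=D^*+|\xi-M|_*+|\eta-M'|_* .
\]

\begin{lemma}\label{lem:corr}
For small $\delta$ we have $\E_k[\Theta^*]\le C(1+k)$. For each fixed $k$, $\E_k[\Theta^*]$ is negligible.
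\end{lemma}
\begin{proof}
Let $m\ge2$, and let $G'$ be the event that $G_x$ holds for some level with $Y_0\le h/16$. Always $Q(u)\le R(0)+m\tau(u)$, so $|\eta(u)|\le\tau(u)+R(0)$. Lemma \ref{lem:lap} then gives $\Theta^*\le C(1+V+Y_0+\Xi)$, where $V$ is the stationary work at time $0$. On $G\setminus G'$ we have $V\le CY_0$. By Lemma \ref{lem:sum}(a,b),
\begin{equation}\label{eq:off}
\E_k\big[1+V+Y_0+\Xi;\,(G')^c\big]
\end{equation}
is therefore at most $C(1+k)$, and it tends to zero for fixed $k$.

On $G'$, first let $u>D(0)$. Then $\xi(u)=\Lambda(u)$. Moreover, $Q(u)$ is exactly the work done after time $0$ at positions in $[0,u)$, so
\[
Q(u)=\sum_{i=1}^m\big(T_i(u)-\alpha(u-D_i(0))\big),\qquad \eta(u)=\Lambda'(u)-\frac{\alpha\Sigma(0)}m .
\]
For $0<u\le D(0)$ we have $\tau(u)\le\Lambda(u)$, so $\xi(u)$ and $|\eta(u)|$ are at most $\Lambda(u)+R(0)$. Hence $\Theta^*\le C\Theta+R(0)D(0)$.

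For the first term, sum \eqref{eq:Theta} over the levels. Then use $\sum_x\pi_x\le4$, the fact that $\pi_x\to0$ for fixed $x$, and dominated convergence in $Y_0$. For the second term, $\E[RD]\to0$ because $\E[R^{\gamma-1}]\le C$, $D\le1$ and $\E[D]\le\E[\Sigma]=O(\delta)$.
\end{proof}

\subsection{Step 2: Two integral equations}
An arbitrary customer belongs to a batch of size $k$ with probability $kp_k/\E[K]$. Accordingly, put $\E^\circ=\sum_k(kp_k/\E[K])\,\E_{k-1}$ and $w(u)=\E^\circ[\tau(u)]$. Since $\E[K^2]<\infty$, the quantity $\E^\circ[\Theta^*]$ is negligible. In the stationary system, define
\[
v(u)=M'+\frac1m\E\big[R+\text{work waiting at distance less than $u$ from the marker}\big].
\]

\begin{proposition}\label{prop:eq}
We have
\begin{align}
w(u)&=(\alpha+\kappa)u+v(u)+\rho\int_0^uw(y)\dx y+e_1(u),\label{eq:A}\\
v(u)&=r+\rho\int_{1-u}^1w(y)\dx y+e_2(u),\label{eq:B}
\end{align}
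where $|e_1|_*$, $|e_2|_*$ and $e_2(1)$ are negligible.
\end{proposition}
\begin{proof}
Let $\mathbf u$ be the distances of the extra customers from the marker. They are independent of the stationary state. Let $n(u)$ be the number of them below $u$. The set $\{(t,y):0<t\le\tau(y)\}$ is predictable, and work arrives with intensity $m\rho$. The definition of $\eta$ thus gives
\begin{equation}\label{eq:cond}
\E_k[\tau(u)\,|\,\mathbf u]=\alpha u+v(u)+\frac bmn(u)+\rho\int_0^u\E_k[\tau(y)\,|\,\mathbf u]\dx y+\E_k[\eta(u)-M'\,|\,\mathbf u].
\end{equation}
Averaging proves \eqref{eq:A}, with $|e_1|_*\le\E^\circ[\Theta^*]$.

For \eqref{eq:B} we use Little's law on an arc, as in \cite{EABR}. A customer arriving at distance $y$ has no effect on the motion until a server reaches her. We may therefore remove her, and regard the rest of her batch as the extra customers. For almost every $y$, the time she spends waiting at distance less than $u$ is
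\[
\big(\sigma(y)-\tau((y-u)^+)\big)^+=\tau(y)-\tau((y-u)^+)-\xi_u(y).
\]
Here $0\le\xi_u\le\xi$, and $\xi_u=\xi$ if $D^*<u$. Her own service time is independent of this waiting time. Hence
\[
v(u)=M'+\rho\E[B^R]+\rho\int_{1-u}^1w(y)\dx y-\rho\,\E^\circ\int_0^1\xi_u(y)\dx y .
\]
The last expectation differs from $M$ by at most $2\E^\circ[\Theta^*]+M\min(1,\E^\circ[\Theta^*]/u)$. Since $M'+\rho\E[B^R]-\rho M=r+\delta M'$, equation \eqref{eq:B} follows.
\end{proof}

\subsection{Step 3: Solution of the equations}
Substitution shows that, without the error terms, \eqref{eq:A} and \eqref{eq:B} are solved by
\[
w_0(u)=r+au,\qquad v_0(u)=r+\rho\int_{1-u}^1w_0(y)\dx y .
\]
On their own, the equations amplify errors by a factor $1/\delta$. Proposition \ref{prop:work} removes this loss.

\begin{proposition}\label{prop:stable}
The quantity $|v-v_0|_*$ is negligible.
\end{proposition}
\begin{proof}
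Put $f=w-w_0$, $\mu=\int_0^1f$ and $e=e_1+e_2$. By Proposition \ref{prop:work}, $v(1)-v_0(1)$ is negligible. By \eqref{eq:B} at $u=1$, so is $\mu$. Let $F(u)=\int_0^uf+\int_{1-u}^1f$. Equations \eqref{eq:A} and \eqref{eq:B} give $f=\rho F+e$. Since $F(u)+F(1-u)=2\mu$, we have almost everywhere
\[
F'(u)=f(u)+f(1-u)=2\rho\mu+e(u)+e(1-u).
\]
As $F(0)=0$, it follows that $\sup|F|\le2|\mu|+2|e|_*$. So $|f|_*$ is negligible, and the claim follows from \eqref{eq:B}.
\end{proof}

\subsection{Step 4: The formula for $\E[S^B]$}

\begin{theorem}\label{thm:main}
Fix $m\ge1$, $\alpha>0$ and the laws of $K$ and $B$, and assume \eqref{eq:mom}. Let $r$ and $\kappa$ be as in \eqref{eq:const}. For every $\rho\in(0,1)$ and every stationary version of the system,
\begin{equation}\label{eq:main}
\begin{aligned}
\E[S^B]={}&\E[B]+r+\frac{\alpha+\kappa+2\rho r}{1-\rho}\,\E\Big[\frac K{K+1}\Big]
+\int_0^1\frac{e^{\rho u}-1}{\rho}\Big(\frac{\E[B]}m\tilde K''(u)-\kappa\tilde K'(u)\Big)\dx u\\
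&-\E\big[\max(B_1^R,\dots,B_{m-1}^R)\big]+\mathcal E,
\end{aligned}
\end{equation}
where the maximum is zero for $m=1$, and
\begin{enumerate}
\item[(i)] $\mathcal E=0$ if $m=1$;
\item[(ii)] $|\mathcal E|\le C$, with $C$ independent of $\rho$;
\item[(iii)] $\mathcal E\to0$ as $\rho\uparrow1$, if $B$ is non-arithmetic.
\end{enumerate}
\end{theorem}
\begin{proof}
If $\rho$ is bounded away from $1$, then $\E[S^B]\le C\E[1+V+Y+\Xi]$ is bounded by Lemmas \ref{lem:lap} and \ref{lem:stat}. So are the explicit terms. It therefore suffices to show that $\mathcal E$ is negligible.

Consider a batch of size $k$. Tag the customer furthest from the marker, and let $u$ be her distance and $B$ her service time. Regard the other $k-1$ customers as extra, and let $\bar u$ be their largest distance, with $\bar u=0$ for $k=1$. The functions $\tau,\sigma,\xi$ refer to the system without the tagged customer. She leaves at time $\sigma(u)+B$. Thus $S^B=B+\tau(u)-\xi(u)+\vartheta(u)$, where $\vartheta(u)\ge0$ is the further time until the rest of her batch has left. By PASTA and symmetry,
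\begin{equation}\label{eq:split}
\E[S^B\,|\,K=k]=b+k\,\E_{k-1}\int_{\bar u}^1\big(\tau(u)-\xi(u)+\vartheta(u)\big)\dx u .
\end{equation}
We treat the three terms in turn. Each error below is at most $Ck^2$, and is negligible for fixed $k$.

\emph{The term $\xi$.} Since $\E[1-\bar u]=1/k$, we have $k\E_{k-1}\int_{\bar u}^1\xi=M$, up to an error of at most $k\E_{k-1}[\Theta^*]$.

\emph{The term $\vartheta$.} If $u>\bar u+D^*$, then the marker is beyond $\bar u$ at time $\sigma(u)$, and $\vartheta(u)=0$. This settles the case $m=1$. For $m\ge2$, define $G'$ as in Lemma \ref{lem:corr}, using the work of the whole batch. On $G'$, property \eqref{eq:convoy} holds both with and without the tagged customer. By Remark \ref{rem:causal}, the marker reaches $u$ at time $\tau(u)$ in both systems. So $S^B\le\tau(u)+B$, that is, $\vartheta\le\xi$. Hence $\int_{\bar u}^1\vartheta\le MD^*+\Theta^*\le C\Theta^*$ on $G'$. Outside $G'$ we use $\vartheta\le S^B$, Lemma \ref{lem:lap} and the estimate of \eqref{eq:off}.

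\emph{The term $\tau$.} Subtract the equation for $w_0$ from \eqref{eq:cond}. The function $f(u)=\E_{k-1}[\tau(u)\,|\,\mathbf u]-w_0(u)$ then satisfies
\[
f(u)=\frac bmn(u)-\kappa u+e_3(u)+\rho\int_0^uf(y)\dx y,\qquad \E|e_3|_*\le|v-v_0|_*+\E_{k-1}[\Theta^*].
\]
The solution of $f(u)=f_0(u)+\rho\int_0^uf$ is
\[
f(u)=f_0(u)+\rho\int_0^ue^{\rho(u-y)}f_0(y)\dx y .
\]
This linear map is bounded for $|\cdot|_*$, by partial integration. It sends the function $u$ to $(e^{\rho u}-1)/\rho$. The event $\bar u<u$ has probability $u^{k-1}$, and given this event $n(y)$ has mean $(k-1)y/u$ for $y\le u$. Up to an error of at most $Ck\,\E|e_3|_*$, we therefore have
\[
k\,\E_{k-1}\int_{\bar u}^1\tau(u)\dx u=\int_0^1ku^{k-1}\Big[r+au+\Big(\frac{b(k-1)}{mu}-\kappa\Big)\frac{e^{\rho u}-1}\rho\Big]\dx u .
\]
This error is controlled by Lemma \ref{lem:corr} and Proposition \ref{prop:stable}.

Insert the three results into \eqref{eq:split}, multiply by $p_k$ and sum over $k$. The explicit terms add up to those in \eqref{eq:main}. Since $\E[K^2]<\infty$, the total error is negligible by dominated convergence.
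\end{proof}

\begin{remark}
For $m=1$, partial integration turns \eqref{eq:main} into the formula of \cite{EABR}. For general $m$, the second, third and fourth terms form the mean waiting time of the last customer in \cite{EABR}, with $B$ replaced by $B/m$. This gives \eqref{eq:intro}.
\end{remark}

\begin{remark}
Part (ii) implies, also for arithmetic service times, that
\[
\lim_{\rho\uparrow1}(1-\rho)\E[S^B]=\Big(\alpha+\frac{\E[Y^2]}{m\E[Y]}\Big)\E\Big[\frac K{K+1}\Big].
\]
So $m$ servers divide the service term by $m$, while the travel term $\alpha$ is unchanged.
\end{remark}

\section{A numerical example}\label{sec:example}
Take unit batches and exponential service times with mean $1$. Then $M$ is a harmonic number, and Theorem \ref{thm:main} becomes
\[
\E[S^B]=1+\frac{\alpha+2\rho/m}{2(1-\rho)}-\sum_{j=1}^{m-1}\frac1j+o(1)\qquad(\rho\uparrow1).
\]
For $\alpha=1$ and $\rho=0.95$, the explicit part equals $30.00$, $19.50$, $13.92$ and $10.78$ for $m=1,2,4,8$. The returns diminish because the travel term, which equals $10$, is the same in all four cases. Only the first value is exact. For $m\ge2$ the theorem gives neither a numerical bound on the error at a given load nor a rate of convergence. It also leaves the constant term open for arithmetic service times.

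\end{document}
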